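\documentclass[11pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{bm}
\usepackage{bbold}
\usepackage{amsthm}
\usepackage{hyperref}

\title{The Cost of Direct Solutions to Constrained Tropical Optimization Problems on Sparse and Dense Project Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\maketitle

\begin{abstract}
We consider a constrained tropical optimization problem in $n$ unknowns whose minimum is known in closed form. The expression is built from the data by tropical sums, products and roots, and never inverts an intermediate result. We ask how cheap an expression of this kind can be, and whether it can profit from sparse data as numerical algorithms do. We prove that $\Omega(n^{3}/\log^{18}n)$ operations are necessary even for a matrix with two finite entries in each row and column, although $O(n^{2})$ suffice if a single inversion is allowed. For dense matrices, the corresponding bounds are $\Omega(n^{3}\log n)$ and $O(n^{3})$. In particular, the cost of Karp's formula for the maximum cycle mean cannot be matched without subtraction. The proofs use the local lemma to find a cycle that a short computation fails to assemble. We then derive an inversion-free formula with $O(n^{3}\log^{7}n)$ operations, so that the worst-case cost is cubic, up to logarithmic factors, at every density. The results are applied to the minimization of the maximum flow-time in project scheduling.
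\end{abstract}

\section{Introduction}

Tropical optimization deals with extremal problems over semirings with idempotent addition. One of its oldest problems, which goes back to \cite{CuninghameGreen1962,CuninghameGreen1979}, is to minimize the form $\bm{x}^{-}\bm{A}\bm{x}$. The minimum is the tropical spectral radius of $\bm{A}$, that is, the maximum mean weight of a cycle in the digraph of the matrix \cite{Baccelli1992,Butkovic2010}.

Extensions of this problem that arise in project scheduling have been solved in explicit form in \cite{Krivulin2015,Krivulin2017,Krivulin2024}. We take up the problem of Krivulin \cite{Krivulin2017}, which accommodates precedence constraints, release times and time windows. That paper offers its direct solution as a complement to iterative algorithms, and evaluates the minimum by a recurrence with $O(n^{2})$ matrix products, and hence $O(n^{5})$ scalar operations. The computation uses tropical sums, products and roots, and applies inversion only to the data.

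In a large project, time lags are usually specified for few pairs of activities. Algorithms benefit from this: Karp's formula \cite{Karp1978} gives the spectral radius of a matrix with $m$ finite entries in $O(n(n+m))$ operations. However, it subtracts intermediate results, which is tropical division. We therefore ask whether the direct solution can be rewritten, with its own operations, so as to become equally cheap.

This is a question about tropical circuits \cite{Jukna2023}, for which the classical results are the cubic lower bound for matrix multiplication \cite{Kerr1970} and the bounds of \cite{Jerrum1982}. Division is known to give exponential savings for spanning tree problems \cite{Jerrum1982,Fomin2016,Jukna2019}. Circuits with inverted inputs are examined in \cite{Jukna2020}, and circuits with arbitrary positive powers in \cite{Hertrich2026}. We have not found a nontrivial lower bound for the spectral radius in the literature. As to upper bounds, its expression through traces takes $O(n^{4})$ operations, and the baby-step giant-step method of \cite{Preparata1978} reduces this number to $O(n^{7/2})$.

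In this paper, we answer the question in the negative and determine the cost up to logarithmic factors. The main result is a nearly cubic lower bound for a network with only $2n$ lags. The bounds obtained for the minimum in the problem of \cite{Krivulin2017} are as follows.
\begin{center}
\begin{tabular}{lccc}
\hline
& \multicolumn{2}{c}{No inversion} & One inversion\\
Network & lower bound & upper bound & upper bound\\
\hline
de Bruijn, $2n$ lags & $\Omega(n^{3}/\log^{18}n)$ & $O(n^{3})$ & $O(n^{2})$\\
complete & $\Omega(n^{3}\log n)$ & $O(n^{3}\log^{7}n)$ & $O(n^{3})$\\
\hline
\end{tabular}
\end{center}
The two lower bounds and the bound $O(n^{3}\log^{7}n)$, which holds for every network, are the new results. The other entries follow easily from known facts.

Note that the lower bounds apply to all inversion-free computations, including those that have no matrix form, but not to algorithms that branch on the data. The new upper bound settles the exponent, and is not intended for practical calculation.

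The rest of the text has four parts. Section~\ref{S-D} fixes the notation and the model of computation. Section~\ref{S-P} relates the problem to the spectral radius and prepares the tools for the lower bounds. The main theorems are proved in Section~\ref{S-C}, and applied to scheduling in Section~\ref{S-A}.

\section{Basic definitions, notation and observations}
\label{S-D}

\subsection{Idempotent semifield, matrices and vectors}

We work in the semifield $\mathbb{R}_{\max,+}$, where $\oplus=\max$, $\otimes=+$, $\mathbb{0}=-\infty$ and $\mathbb{1}=0$. The inverse of a finite scalar is its opposite, and raising to a power is ordinary multiplication by the exponent. Expressions with bold matrices and vectors are tropical. Indices, probabilities, operation counts and the arc vectors introduced below obey ordinary arithmetic, and $\log$ is taken to base~$2$.

A vector is regular if its entries are finite. For a regular column $\bm{x}$, the row $\bm{x}^{-}$ consists of the inverses of its entries. The vector with all entries $\mathbb{1}$ is denoted by $\bm{1}$.

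The digraph of a matrix $\bm{A}=(a_{ij})$ of order $n$ has an arc $(i,j)$ of weight $a_{ij}$ for each finite entry. By a cycle we mean a directed cycle without repeated vertices. The spectral radius and the Kleene star are
\begin{equation}
\lambda(\bm{A})=\bigoplus_{k=1}^{n}\tr^{1/k}(\bm{A}^{k}),
\qquad
\bm{A}^{\ast}=\bm{I}\oplus\bm{A}\oplus\cdots\oplus\bm{A}^{n-1}.
\label{E-lambda}
\end{equation}

We use the following standard facts \cite{Butkovic2010,Krivulin2017}. The number $\lambda=\lambda(\bm{A})$ is the maximum mean weight of a cycle, and $\tr^{1/k}(\bm{A}^{k})\leq\lambda$ for all $k\geq1$. If $\lambda$ is finite, it is the minimum of $\bm{x}^{-}\bm{A}\bm{x}$ over regular $\bm{x}$, attained at $\bm{x}=(\lambda^{-1}\bm{A})^{\ast}\bm{1}$. If $\bm{B}\bm{x}\leq\bm{x}$ has a regular solution, then $\bm{B}\bm{B}^{\ast}\leq\bm{B}^{\ast}$, and the Floyd--Warshall recurrence yields $\bm{B}^{\ast}$ with $O(n^{3})$ operations $\oplus$ and $\otimes$.

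\subsection{The optimization problem and its programs}

Given matrices $\bm{A},\bm{B}$ of order $n$, regular vectors $\bm{p},\bm{q},\bm{g},\bm{h}$ and a finite scalar $r$, the problem of \cite{Krivulin2017} asks for regular vectors $\bm{x}$ that
\begin{equation}
\begin{aligned}
&\text{minimize}
&&\bm{x}^{-}\bm{A}\bm{x}\oplus\bm{x}^{-}\bm{p}\oplus\bm{q}^{-}\bm{x}\oplus r,\\
&\text{subject to}
&&\bm{B}\bm{x}\oplus\bm{g}\leq\bm{x},\qquad\bm{x}\leq\bm{h}.
\end{aligned}
\label{P}
\end{equation}
We consider only data for which the constraints are consistent, and denote the minimum by $\theta$.

A \emph{network} specifies which entries of $\bm{A}$ and $\bm{B}$ are finite. We write $m$ for the number of finite entries in $\bm{A}$, and say that the network contains a digraph $G$ if $G$ is a subgraph of the digraph of $\bm{A}$.

An \emph{inversion-free program} is a sequence of operations of the forms
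$$
\alpha\oplus\beta,\qquad\alpha\otimes\beta,\qquad\alpha^{c},
$$
where $c$ is any fixed positive real number. Each operand is an input or the result of an earlier operation. The inputs are the finite entries of the data, their inverses, and arbitrary real constants. The \emph{size} of a program is the number of its operations. A program \emph{evaluates $\theta$ on a network} if its last result equals $\theta$ for all consistent data on this network. The program may be tailored to the network in any way.

\section{Preliminary results}
\label{S-P}

\subsection{Reduction to the spectral radius}

We first show that $\theta$ and the spectral radius can be obtained from one another. One direction combines homogenization with the usual elimination of implicit terms by the Kleene star (see, e.g., \cite{Baccelli1992}).

\begin{lemma}
\label{L-border}
The minimum in problem \eqref{P} is $\theta=\lambda(\widehat{\bm{A}}\widehat{\bm{B}}^{\ast})$, where
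$$
\widehat{\bm{A}}=\begin{pmatrix}\bm{A}&\bm{p}\\ \bm{q}^{-}&r\end{pmatrix},
\qquad
\widehat{\bm{B}}=\begin{pmatrix}\bm{B}&\bm{g}\\ \bm{h}^{-}&\mathbb{1}\end{pmatrix}.
$$
\end{lemma}
\begin{proof}
Append the entry $\mathbb{1}$ to $\bm{x}$ to form a vector $\bm{z}$. The objective function becomes $\bm{z}^{-}\widehat{\bm{A}}\bm{z}$, and the constraints become $\widehat{\bm{B}}\bm{z}\leq\bm{z}$. Both are invariant under scaling, so we may let $\bm{z}$ range over all regular vectors.

A feasible $\bm{z}$ satisfies $\widehat{\bm{B}}^{\ast}\bm{z}=\bm{z}$, whence $\bm{z}^{-}\widehat{\bm{A}}\bm{z}\geq\lambda(\widehat{\bm{A}}\widehat{\bm{B}}^{\ast})$. This spectral radius is at least $r$, and so equals $\bm{u}^{-}\widehat{\bm{A}}\widehat{\bm{B}}^{\ast}\bm{u}$ for some regular $\bm{u}$. The vector $\bm{z}=\widehat{\bm{B}}^{\ast}\bm{u}\geq\bm{u}$ is feasible and gives $\bm{z}^{-}\widehat{\bm{A}}\bm{z}\leq\bm{u}^{-}\widehat{\bm{A}}\widehat{\bm{B}}^{\ast}\bm{u}$.
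\end{proof}

For a digraph $G$ with at least one cycle, let $\lambda_{G}(X)$ be the maximum cycle mean as a function of the real arc weights $X=(X_{e})$.

\begin{lemma}
\label{L-local}
If an inversion-free program of size $S$ evaluates $\theta$ on a network that contains $G$, then $\lambda_{G}$ is computed by an inversion-free program of size at most $S$ with inputs $X_{e}$, $-X_{e}$ and $0$.
\end{lemma}
\begin{proof}
Put $a_{e}=1+\varepsilon X_{e}$ on the arcs of $G$. Set the other finite entries of $\bm{A}$ to $0$ and those of $\bm{B}$ to $-1$, and take
\begin{equation}
g_{i}=-1,\qquad h_{i}=1,\qquad q_{i}=r=1/3,\qquad p_{i}=2/3.
\label{E-data}
\end{equation}

For small $\varepsilon\geq0$, the cycles of maximum mean lie in $G$, and thus $\lambda=\lambda(\bm{A})=1+\varepsilon\lambda_{G}(X)$. The entries of $\bm{x}=(\lambda^{-1}\bm{A})^{\ast}\bm{1}$ tend to $0$ with $\varepsilon$. Hence, for small $\varepsilon$, this vector is feasible, and the last three terms of the objective function are less than $\lambda$. It follows that $\theta=1+\varepsilon\lambda_{G}(X)$.

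Replace every value in the program by its right derivative at $\varepsilon=0$. The inputs become $\pm X_{e}$ or $0$. Products and powers remain operations of the same form, and so does a sum whose operands agree at $\varepsilon=0$. Any other sum turns into one of its operands and is deleted. The values at $\varepsilon=0$ do not depend on $X$, so we obtain a single program, which computes $\lambda_{G}$.
\end{proof}

\subsection{Decomposition of cycles}

An \emph{arc vector} $f$ assigns a real number to each arc of $G$. Its \emph{mass} is the sum of its entries. Its \emph{divergence} $\partial f(v)$ at a vertex $v$ is the sum over the arcs leaving $v$ minus the sum over the arcs entering $v$. The function $\partial f$ and the mass form the \emph{profile} of $f$.

A pair of profiles is called a \emph{joint}. The \emph{terminals} of a joint are the vertices at which at least one of its two divergences is nonzero.

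The next lemma adapts the decomposition technique for monotone circuits \cite{Jerrum1982,Jukna2023}. Inverted inputs are handled by factoring out monomials, in the spirit of \cite{Jukna2020}.

\begin{lemma}
\label{L-joint}
Let $G$ be a digraph that has cycles, but no arc common to all of them. Suppose that an inversion-free program of size $S$ evaluates $\theta$ on a network containing $G$. Then there are lists of at most $2S$ arc sets and at most $2S$ joints such that, for every cycle $C$ of $G$ and every integer $L$ with $1\leq L\leq|C|$, one of the following statements holds:
\begin{enumerate}
\item The cycle $C$ contains a listed set with at least $L$ arcs.
\item There are nonnegative arc vectors $f_{1},f_{2}$ supported on $C$ whose profiles form a listed joint, and
\begin{equation}
\max(|\supp f_{1}|,|\supp f_{2}|)<L\leq|\supp f_{1}\cup\supp f_{2}|.
\label{I-cross}
\end{equation}
\end{enumerate}
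\end{lemma}
\begin{proof}
Take the program of Lemma~\ref{L-local} and delete the operations that do not lead to the output. Each value $\gamma$ is the maximum of the linear forms $\sum_{e}f(e)X_{e}$ over a finite set $F_{\gamma}$ of arc vectors. The inputs give singletons, whereas sums, products and powers give unions, Minkowski sums and dilations.

Let $\chi_{C}$ be the indicator vector of a cycle $C$. A polytope is determined by its support function, so the convex hull of the output set equals that of the vectors $\chi_{C}/|C|$. Thus all vectors in the output set are nonnegative, with zero divergence and unit mass. The vector $\chi_{C}/|C|$ is the only point of this polytope supported on $C$. It is therefore a vertex, and belongs to the output set.

By following a path from $\gamma$ to the output, we see that the output set contains $cF_{\gamma}+f$ for some $c>0$ and some $f$. Consequently, all vectors in $F_{\gamma}$ have the same profile.

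Let $o_{\gamma}$ be the entrywise minimum of $F_{\gamma}$, and put $F'_{\gamma}=F_{\gamma}-o_{\gamma}$. This set consists of nonnegative vectors with a common profile. It equals $\{0\}$ at an input. At the output it equals $F_{\gamma}$, since each arc is avoided by some cycle. Products and powers act on the new sets as before, and for $\gamma=\alpha\oplus\beta$ we have
$$
F'_{\gamma}=\bigl(F'_{\alpha}+(o_{\alpha}-o_{\gamma})\bigr)\cup\bigl(F'_{\beta}+(o_{\beta}-o_{\gamma})\bigr),
$$
where both shifts are nonnegative.

For each product $\alpha\otimes\beta$, list the joint formed by the profiles of $F'_{\alpha}$ and $F'_{\beta}$. For each operand $\alpha$ of a sum $\gamma$, list the joint formed by the profiles of $F'_{\alpha}$ and $o_{\alpha}-o_{\gamma}$, and list the support of $o_{\alpha}-o_{\gamma}$.

Given $C$ and $L$, take the first $\gamma$ such that $F'_{\gamma}$ has a vector $f$ whose support lies in $C$ and has at least $L$ arcs. It exists because the output qualifies, and it is neither an input nor a power. Hence $f=f_{1}+f_{2}$, where the terms are nonnegative, supported on $C$, and have the profiles of a listed joint. By the choice of $\gamma$, a term with $L$ or more arcs can only be a shift, in which case the first statement holds. Otherwise the second holds.
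\end{proof}

By the \emph{listed vertex sets} we mean the terminal sets of the listed joints and the vertex sets of the listed arc sets. There are at most $4S$ of them. In the second statement of the lemma, all terminals of the joint lie on $C$.

\subsection{Probabilistic inequalities}

Consider independent random variables and a finite family of events, each determined by a specified nonempty set of the variables. The \emph{load} of a variable is the sum of the probabilities of the events that involve it. The Lov\'asz local lemma \cite[Lemma~5.1.1]{Alon2016}, with the weight of each event set to twice its probability, gives the following.

\begin{lemma}
\label{L-LLL}
If each event involves at most $b$ variables and each load is at most $1/(4b)$, then some outcome avoids all the events.
\end{lemma}

We also use the Chernoff bounds for a sum $X$ of independent indicators: $\Pr(X\geq2a)\leq e^{-a/3}$ if $\mathrm{E}X\leq a$, and $\Pr(X\leq a/2)\leq e^{-a/8}$ if $\mathrm{E}X\geq a$.

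\section{Complexity of direct solutions}
\label{S-C}

We begin with the programs that known results provide. We then prove the lower bounds, starting with the simpler dense case, and finally construct a program that nearly attains them. In all proofs, $n$ is assumed sufficiently large.

\subsection{Examples of programs}

Let $\bm{T}_{k}$ be the sum of all products of at most $n-1$ factors $\bm{A}$ and $\bm{B}$ with exactly $k$ factors $\bm{A}$, and let $\bm{S}_{k+1}=\bm{A}\bm{T}_{k}$. The direct solution in \cite{Krivulin2017} is
\begin{multline*}
\theta
=
\bigoplus_{k=1}^{n}\tr^{1/k}(\bm{S}_{k})
\oplus
\bigoplus_{k=1}^{n-1}(\bm{h}^{-}\bm{T}_{k}\bm{g})^{1/k}
\\
\oplus
\bigoplus_{k=0}^{n-1}(\bm{q}^{-}\bm{T}_{k}\bm{g}\oplus\bm{h}^{-}\bm{T}_{k}\bm{p})^{1/(k+1)}
\oplus
\bigoplus_{k=0}^{n-1}(\bm{q}^{-}\bm{T}_{k}\bm{p})^{1/(k+2)}
\oplus r.
\end{multline*}
Together with the recurrence given there, it is an inversion-free program of size $O(n^{5})$. Here and below, the network determines which intermediate values equal $\mathbb{0}$, and operations on these values are omitted.

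Two further programs serve as benchmarks.

\begin{lemma}
\label{L-Karp}
The following statements hold:
\begin{enumerate}
\item If $\bm{B}$ has no finite entries, then $\theta$ is evaluated by an inversion-free program of size $O(n^{2}(n+m))$.
\item On any network, $\theta=\alpha\otimes\beta^{-1}$, where $\alpha$ and $\beta$ are computed by an inversion-free program of size $O(n^{3})$. If $\bm{B}$ has no finite entries, size $O(n(n+m))$ suffices.
\end{enumerate}
\end{lemma}
\begin{proof}
The matrix $\bm{C}=\widehat{\bm{A}}\widehat{\bm{B}}^{\ast}$ is obtained in $O(n^{3})$ operations. If $\bm{B}$ has no finite entries, then $\widehat{\bm{B}}^{\ast}=\bm{I}\oplus\widehat{\bm{B}}\oplus\widehat{\bm{B}}^{2}$, and $\bm{C}$ can be applied to a vector in $O(n+m)$ operations without being formed. The first statement now follows from \eqref{E-lambda} and Lemma~\ref{L-border}.

The vectors $\bm{w}_{k}=\bm{C}^{k}\bm{1}$ are regular, and Karp's formula \cite{Karp1978}, in the form of \cite[Section~8.5]{Schrijver2003}, states that
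$$
\lambda(\bm{C})=\max_{i}\min_{0\leq k\leq n}\frac{w_{n+1}(i)-w_{k}(i)}{n+1-k}.
$$
This gives programs of the required sizes that use inversions. We represent each of their values as a tropical fraction. An inversion then exchanges numerator and denominator, and any other operation takes at most four inversion-free operations.
\end{proof}

\subsection{Lower bound for dense networks}

The idea is that a program must join two paths at every scale of length, and that each scale takes a cubic number of operations.

\begin{theorem}
\label{T-dense}
If all entries of $\bm{A}$ are finite, then every inversion-free program that evaluates $\theta$ has size $\Omega(n^{3}\log n)$.
\end{theorem}
\begin{proof}
Suppose that a program has size $S\leq10^{-3}n^{3}\log n$. Apply Lemma~\ref{L-joint} to the complete digraph, and put $K=\lfloor n^{1/4}\rfloor$.

Call a joint a \emph{concatenation} if, in some order, its profiles are those of positive multiples of the indicators of a path of length $k_{1}$ from $u$ to $v$ and a path of length $k_{2}$ from $v$ to $w$, where $u,v,w$ are distinct. The divergences determine the vertices and the multipliers, and the masses then determine $k_{1}$ and $k_{2}$.

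Say that a concatenation \emph{crosses} $L$ if $\max(k_{1},k_{2})<L\leq k_{1}+k_{2}$. It crosses at most one power of two. The interval $[4,K/2]$ contains at least $(\log n)/5$ such powers, so one of them, $L$, is crossed by at most $n^{3}/100$ listed concatenations.

Choose vertices $V_{t}$, $t\in\mathbb{Z}_{K}$, independently and uniformly. In each listed vertex set that has at least four elements, select four. Consider the following events:
\begin{enumerate}
\item[(a)] $V_{t}=V_{t'}$ for given $t\ne t'$;
\item[(b)] the four vertices selected in a given set appear at four given positions;
\item[(c)] $(V_{t},V_{t+k_{1}},V_{t+k_{1}+k_{2}})=(u,v,w)$ for a given $t$ and a given listed concatenation that crosses $L$.
\end{enumerate}
The load of each variable is at most
$$
\frac{K}{n}+\frac{16SK^{3}}{n^{4}}+\frac{3}{100}<\frac{1}{16}.
$$
By Lemma~\ref{L-LLL}, some outcome avoids all the events. It is a cycle $C$ of length $K$ that contains no listed vertex set with four or more elements.

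As $L\geq4$, the first statement of Lemma~\ref{L-joint} fails. Thus there are vectors $f_{1},f_{2}$ that satisfy \eqref{I-cross}, and their joint has at most three terminals. Both ends of every maximal path in $\supp f_{i}$ are terminals, so each support is a single path, and the two paths share an end.

By \eqref{I-cross}, neither path contains the other, and their lengths add up to less than $K$. Hence one path starts where the other ends, and their three ends are distinct and exhaust the terminals. It follows that each $f_{i}$ is constant on its path. The joint is then a concatenation that crosses $L$, and an event of type (c) occurs, which is a contradiction.
\end{proof}

\subsection{Lower bound for sparse networks}

Let $n=2^{d}$. The de Bruijn digraph has the vertices $0,\ldots,n-1$ and the arcs $(i,2i)$ and $(i,2i+1)$, taken modulo $n$. If vertices are written as binary words of length $d$, an arc deletes the first letter and appends a new one.

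The previous proof excluded joints with many terminals by using short cycles. Here we need cycles of nearly linear length, and such joints cannot be excluded. Instead, we regard the two masses of a joint as linear equations in the positions of its terminals. If the equations are independent, few cycles satisfy them. If they are dependent, the joint hardly enlarges the support.

\begin{theorem}
\label{T-sparse}
If a network contains the de Bruijn digraph with $n$ vertices, then every inversion-free program that evaluates $\theta$ on it has size $\Omega(n^{3}/\log^{18}n)$.
\end{theorem}
\begin{proof}
Put
$$
b=12d^{2},
\qquad
K=8\left\lfloor\frac{n}{16b^{2}}\right\rfloor,
$$
so that $n/(3b^{2})\leq K\leq n/(2b^{2})$ and $K>8b$. Suppose that a program has size $S\leq n^{3}/(768b^{9})$, and take the lists of Lemma~\ref{L-joint}.

Let $\xi=(\xi_{t})$, $t\in\mathbb{Z}_{K}$, be a cyclic string of independent fair bits. The \emph{window} at $t$ is the set of positions $\{t,\ldots,t+d-1\}$, and it spells the vertex $V_{t}=\xi_{t}\cdots\xi_{t+d-1}$. These vertices form a closed walk. We define three families of events and bound their loads.

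\emph{(a) Repeated vertices.} For $t\ne t'$, consider the event $V_{t}=V_{t'}$. Cut the string at a position outside both windows. The event then equates each of $d$ distinct bits with an earlier bit, and so has probability $1/n$. These events involve at most $2d$ bits each, and contribute at most $dK/n\leq1/(24b)$ to a load.

\emph{(b) Large vertex sets.} From each listed vertex set $W$, select $\min(|W|,b)$ vertices. Consider the events that $4d$ given vertices among these are spelled by given pairwise disjoint windows. Each event involves $4d^{2}$ bits. For one set $W$, the probabilities add up to at most
$$
\binom{b}{4d}\left(\frac{K}{n}\right)^{4d}
\leq
\left(\frac{3edK}{n}\right)^{4d}
\leq
2^{-4d}=n^{-4}.
$$
The whole family therefore contributes at most $4S/n^{4}\leq4/n$ to a load.

Suppose that the events (a) and (b) are avoided, and that the resulting cycle contains $W$. A maximal disjoint family among the windows of the selected vertices has fewer than $4d$ members. Each member, together with the windows that meet it, covers fewer than $3d$ positions. So the selected windows cover fewer than $b$ positions. In particular, fewer than $b$ vertices were selected, which means that all were. Thus
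\begin{equation}
\text{$|W|<b$, and the windows of $W$ cover fewer than $b$ positions.}
\label{E-small}
\end{equation}

\emph{(c) Joints.} Fix a listed joint with terminal set $W$. Call a string \emph{admissible} if it defines a cycle that contains $W$, the windows of $W$ cover a nonempty set $U$ of at most $b$ positions, and the cycle supports nonnegative vectors $f_{1},f_{2}$ that have the profiles of the joint and fewer than $K/4$ nonzero entries each. Such strings exist only if $|W|\leq b$. The restriction of an admissible string to $U$ is called a \emph{pattern}. The event that $\xi$ agrees with a pattern has probability $2^{-|U|}$.

Write $f_{i}(t)$ for the entry on the arc from $V_{t}$ to $V_{t+1}$. Then
\begin{equation}
f_{i}(t)-f_{i}(t-1)=\partial f_{i}(V_{t}),
\qquad
\min_{t}f_{i}(t)=0.
\label{E-jump}
\end{equation}
Each terminal occurs exactly once in the pattern. Hence the pattern determines the positions of the terminals and, by \eqref{E-jump}, both functions $f_{i}(t)$. Call the pattern \emph{critical} for an integer $L\in(K/8,K/4]$ if \eqref{I-cross} holds. We estimate the sum of $2^{-|U|}$ over all pairs of a pattern and a value of $L$ for which it is critical.

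Split $U$ into its maximal intervals, and let $c$ be their number. Since $b+K/2<K$, both functions vanish at some position outside $U$. Let $t_{1}$ be the start of the next interval, so that $f_{1}(t_{1}-1)=f_{2}(t_{1}-1)=0$. In cyclic order, the intervals start at $t_{1}+\tau_{j}$, where $0=\tau_{1}<\cdots<\tau_{c}<K$, and carry binary words $y_{1},\ldots,y_{c}$.

Fix this sequence of words. It determines the word in which each terminal $v$ occurs, and the offset $\omega(v)$ of $v$ in that word. Let $\delta_{ij}$ be the sum of $\partial f_{i}(v)$ over the terminals in $y_{j}$. The rows of the $2\times c$ matrix $(\delta_{ij})$ have zero sums. Summation of \eqref{E-jump} shows that the mass of $f_{i}$ equals
$$
-\sum_{j=2}^{c}\delta_{ij}\tau_{j}-\sum_{v\in W}\partial f_{i}(v)\,\omega(v),
\qquad i=1,2.
$$
The masses are prescribed by the joint, so we have two linear equations in $\tau_{2},\ldots,\tau_{c}$. Their rank is the rank $\rho$ of $(\delta_{ij})$, because the first column is minus the sum of the others. Including the choice of $t_{1}$, at most $K^{c-\rho}$ patterns arise from the given words.

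At the positions outside $U$ that follow the $j$th interval, $f_{i}$ equals $\delta_{i1}+\cdots+\delta_{ij}$. This leads to three cases.
\begin{itemize}
\item If $\rho=0$, both supports lie in $U$, and the pattern is not critical for any $L>K/8$. This is always the case when $c=1$.
\item If $\rho=1$, one function is a multiple of the other outside $U$. The union of the supports then has at most $b$ more elements than the larger support, and the pattern is critical for at most $b$ values of $L$.
\item If $\rho=2$, the pattern is critical for at most $K$ values of $L$.
\end{itemize}
In each case, the given words yield at most $bK^{c-1}$ pairs.

Every word $y_{j}$ begins with a terminal and has length at most $b$. For a fixed initial terminal and a fixed length, the numbers $2^{-|y|}$ add up to $1/n$. Their sum over all possible words is thus at most $b^{2}/n$, and the sum to be estimated is at most
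$$
\sum_{c\geq2}bK^{c-1}\left(\frac{b^{2}}{n}\right)^{c}
\leq
\frac{2b^{5}K}{n^{2}}.
$$

There are at most $2S$ joints, and there are $K/8$ values of $L$. We can therefore fix $L$ so that the critical patterns of all joints have total probability at most $32Sb^{5}/n^{2}$. The third family consists of the events that $\xi$ agrees with one of these patterns. It is invariant under rotation of $\mathbb{Z}_{K}$, and each event involves at most $b$ bits. Hence its contribution to each load is at most
$$
\frac{b}{K}\cdot\frac{32Sb^{5}}{n^{2}}
\leq
\frac{96Sb^{8}}{n^{3}}
\leq
\frac{1}{8b}.
$$

The three contributions add up to less than $1/(4b)$. By Lemma~\ref{L-LLL}, some string avoids all the events, and it defines a cycle $C$ of length $K$. Apply Lemma~\ref{L-joint} to $C$ and $L$. The first statement contradicts \eqref{E-small}, since $L>b$. Under the second, \eqref{E-small} shows that the string is admissible for a listed joint, and its pattern is critical for $L$. This has been excluded as well, which completes the proof.
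\end{proof}

Both theorems use the program only through Lemma~\ref{L-local}, and so they also hold for programs that compute the maximum cycle mean itself.

\subsection{A nearly cubic formula}

We now show that the exponent $3$ is attained on every network.

\begin{theorem}
\label{T-upper}
The spectral radius of a matrix of order $n$, and the minimum $\theta$ on any network with $n$ unknowns, are evaluated by inversion-free programs of size $O(n^{3}\log^{7}n)$.
\end{theorem}

The construction passes through levels at which the range of available exponents doubles, while the matrices split into diagonal blocks of half the size. A similar trade between dimension and degree is used for polynomial matrices in \cite{Jeannerod2005}. Random intermediate vertices go back to \cite{Ullman1991}, and nested random classes appear in skip graphs \cite{Aspnes2007}. The additional difficulty here is that one fixed choice has to serve all cycles at once.

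\begin{proof}
By Lemma~\ref{L-border}, it suffices to compute $\lambda(\bm{A})$. We define the formula, count its operations, and then verify that it takes every cycle into account.

\emph{The formula.} Put $\ell=\lceil\log n\rceil$, $w=\lceil\sqrt{\ell}\rceil$, $\eta=(4800\ell)^{-1/2}$, and
$$
L_{i}=2^{i}w,
\qquad
N_{i}=3^{i}(n^{2}+24w+1),
\qquad i=0,\ldots,\ell.
$$

Fix a multiset $M=-M$ of $O(\ell^{2})$ integers in $[-n^{2},n^{2}]$ such that
\begin{equation}
\Bigl|\sum_{\mu\in M}\cos(2\pi\mu j/k)\Bigr|\leq\eta|M|,
\qquad 1\leq j<k\leq n.
\label{I-bias}
\end{equation}
It exists by the argument of \cite{Alon1994}. For $\mu$ uniform in $\{1,\ldots,n^{2}\}$, each cosine has mean at most $1/n$ in absolute value. By Hoeffding's inequality, $O(\eta^{-2}\log n)$ independent samples satisfy all the conditions with positive probability, and it remains to add their negatives.

Give each vertex a \emph{label} in $\{0,1\}^{\ell}$. Let $[\bm{X}]_{i}$ be the matrix obtained from $\bm{X}$ by setting to $\mathbb{0}$ each entry whose row and column labels differ somewhere in the first $i$ letters. For $\mu\in M$ and integers $s$ with $|s|\leq24L_{i}$, define $\bm{P}_{i}(\mu,s)$ by
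\begin{align}
\bm{P}_{0}(\mu,s)&=\bm{A}^{N_{0}+\mu+s},\notag\\
\bm{P}_{i+1}(\mu,s)&=
\Bigl[\bigoplus_{\nu\in M}\ \bigoplus_{s_{1}+s_{2}+s_{3}=s}
\bm{P}_{i}(\nu,s_{1})\bm{P}_{i}(\mu,s_{2})\bm{P}_{i}(-\nu,s_{3})\Bigr]_{i+1},
\label{E-rec}
\end{align}
where $|s_{1}|,|s_{2}|,|s_{3}|\leq24L_{i}$. The numbers $N_{i}+\mu+s$ are positive, and $\bm{P}_{i}(\mu,s)\leq\bm{A}^{N_{i}+\mu+s}$ by induction. Therefore,
\begin{equation}
\bigoplus_{i=0}^{\ell}\ \bigoplus_{\mu\in M}\ \bigoplus_{|s|\leq24L_{i}}
\tr^{1/(N_{i}+\mu+s)}(\bm{P}_{i}(\mu,s))
\leq\lambda(\bm{A}).
\label{I-formula}
\end{equation}
The program returns the tropical sum of the left-hand sides of \eqref{I-formula} over $R=\lceil1200\ln n\rceil$ labelings. We choose all labels independently and uniformly, once and for all, and show that some choice gives a program that is both short and correct.

\emph{Number of operations.} The matrices $\bm{P}_{0}$ take $O(n^{3}\ell^{3}w)$ operations by repeated squaring. At level $i$, the matrices are block diagonal. The cost of one product is proportional to the number of vertex triples whose labels agree in the first $i$ letters, which has expectation at most
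$$
n^{3}4^{-i}+3n^{2}2^{-i}+n=O(n^{3}4^{-i}).
$$
For fixed $\mu$ and $\nu$, the inner sums in \eqref{E-rec} for all $s$ are obtained by two convolutions, with $O(L_{i}^{2})$ products. A level thus has expected cost $O(|M|^{2}w^{2}n^{3})$, and the total is $O(R\ell|M|^{2}w^{2}n^{3})=O(n^{3}\ell^{7})$. With probability at least $1/2$, the size is at most twice its expectation.

\emph{Suitable labelings.} Fix a cycle of length $k$ with vertices $v_{t}$, $t\in\mathbb{Z}_{k}$. Let $I\leq\ell$ be the least index with $L_{I}\geq k$. If $I=0$, some exponent at level $0$ is a multiple of $k$, and the left-hand side of \eqref{I-formula} is at least the mean weight of the cycle. We therefore assume that $k>w$.

For each $i<I$, divide $\mathbb{Z}_{k}$ into $\lfloor k/L_{i}\rfloor$ intervals with lengths between $L_{i}$ and $2L_{i}$. A \emph{slot} of level $i$ is a pair $(J,y)$ of such an interval and a binary word of length $i$. A position $t$ \emph{occupies} the slot if $t\in J$ and the label of $v_{t}$ begins with $y$. There are at most $k/w$ slots at each level, and the expected number of positions in a slot is between $w$ and $2w$. Two slots are \emph{disjoint} if their intervals are disjoint or neither word is a prefix of the other.

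Call a labeling \emph{suitable} for the cycle if
\begin{enumerate}
\item[(i)] any family of at most $k/(200w)$ slots is occupied by fewer than $k/50$ positions;
\item[(ii)] any family of $\lceil k/(16w)\rceil$ pairwise disjoint slots is occupied by more than $k/32$ positions.
\end{enumerate}
By the Chernoff bounds, a given family violates its condition with probability at most $e^{-k/300}$. The number of families involved is at most $(e\ell)^{\lceil k/w\rceil}$, which is $e^{o(k)}$ uniformly in $k>w$ as $n\to\infty$. So a labeling is unsuitable with probability at most $e^{-k/400}$, and all $R$ labelings are unsuitable with probability at most $n^{-3k}$.

There are at most $n^{k}$ cycles of length $k$ on $n$ vertices. Hence, with probability greater than $1/2$, every cycle of length $k>w$ has a suitable labeling. It remains to prove that, for a suitable labeling and arbitrary weights, the left-hand side of \eqref{I-formula} is at least the mean weight of the cycle.

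\emph{Selection of positions.} We go through the levels $i<I$ and declare some slots \emph{spoiled}. Let $G_{i}$ be the set of positions that occupy no spoiled slot of level less than $i$. A slot of level $i$ is \emph{vacant} if no position of $G_{i}$ occupies it.

The empty word is \emph{reached}. A reached word $y$ of length $i<I$ \emph{survives} if fewer than one eighth of the slots $(J,y)$ are vacant, and then both its extensions by one letter are reached.

For a surviving word $y$, let $Y$ be the union of the intervals of its vacant slots, so that $|Y|\leq k/4$. Let $\psi(z)$ be the proportion of $\nu\in M$ with $z+\nu\in Y$, and put $Z=\{z\in\mathbb{Z}_{k}:\psi(z)\geq1/2\}$. Parseval's identity and \eqref{I-bias} give
$$
\frac{|Z|}{16}\leq\sum_{z\in\mathbb{Z}_{k}}\Bigl(\psi(z)-\frac{|Y|}{k}\Bigr)^{2}\leq\eta^{2}|Y|,
$$
and hence $|Z|\leq4\eta^{2}k$. Declare the slot $(J,y)$ spoiled unless there is a $z\in J$ such that
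\begin{equation}
z\pm(N_{i}+16jL_{i})\notin Z
\qquad\text{for both signs and all $j\in\{-1,0,1\}$.}
\label{E-anchor}
\end{equation}
The word $y$ has at most $24\eta^{2}k/L_{i}$ spoiled slots. The total over all words and levels is at most $24\eta^{2}\ell k/w=k/(200w)$. By (i), fewer than $k/50$ positions occupy spoiled slots.

Some word of length $I-1$ survives. Otherwise, every word of length $\ell$ has exactly one prefix $y$ that is reached but does not survive, and these prefixes satisfy $\sum2^{-|y|}=1$. Each has at least $2^{-|y|}k/(16w)$ vacant slots, and all these slots are pairwise disjoint. By (ii), more than $k/32$ positions occupy them. But each such position also occupies a spoiled slot, which is a contradiction.

Among the slots of a surviving word, the proportion of vacant or spoiled ones is at most $1/8+48\eta^{2}<1$. Consequently, $G_{I}$ contains a position whose label begins with a reached word of length $I$.

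\emph{Verification of the recurrence.} We now let positions range over the integers, with period $k$, and prove the following claim by induction on $i\leq I$. Suppose that the labels at $t,t'\in G_{i}$ begin with the same reached word of length $i$, and that $t'-t=N_{i}+\mu+s$, where $\mu\in M$ and $|s|\leq24L_{i}$. Then the entry $(v_{t},v_{t'})$ of $\bm{P}_{i}(\mu,s)$ is at least the weight of the walk $v_{t},v_{t+1},\ldots,v_{t'}$.

The claim is clear for $i=0$. Let $t,t',\mu,s$ satisfy its assumptions at level $i+1$, and let $y$ be the common prefix of length $i$, which survives. The slots of $t$ and $t'$ at level $i$ are not spoiled, so their intervals contain points $z$ and $z'$ that satisfy \eqref{E-anchor}. Since $|s|\leq48L_{i}$, we can choose $j\in\{-1,0,1\}$ with $|s-32jL_{i}|\leq16L_{i}$.

Each of the two points
$$
z+N_{i}+16jL_{i}+\nu,
\qquad
z'-N_{i}-16jL_{i}+\nu
$$
belongs to $Y$ for fewer than half of the elements $\nu\in M$. Take a $\nu$ for which neither does. The intervals of these points then contain positions $t_{1},t_{2}\in G_{i}$ whose labels begin with $y$. As all intervals have length at most $2L_{i}$, we can write
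$$
t_{1}-t=N_{i}+\nu+s_{1},
\qquad
t'-t_{2}=N_{i}-\nu+s_{3},
$$
where $s_{1}$ and $s_{3}$ differ from $16jL_{i}$ by at most $4L_{i}$. Since $N_{i+1}=3N_{i}$, it follows that $t_{2}-t_{1}=N_{i}+\mu+s_{2}$, where $s_{2}=s-s_{1}-s_{3}$. We have $|s_{1}|,|s_{3}|\leq20L_{i}$ and $|s_{2}|\leq24L_{i}$. The induction hypothesis applies to the three parts of the walk, and \eqref{E-rec} yields the claim.

Finally, take the position $t\in G_{I}$ found above and any $\mu\in M$. Since $L_{I}\geq k$, there is an $s$ with $|s|\leq24L_{I}$ such that $k$ divides $N_{I}+\mu+s$. By the claim with $t'=t+N_{I}+\mu+s$, the corresponding term of \eqref{I-formula} is at least the mean weight of the cycle.
\end{proof}

\subsection{Some special cases}

The first consequence is that the number of finite entries has almost no effect on the worst-case cost.

\begin{corollary}
Let $2n\leq m\leq n^{2}$. The maximum, over the networks with given $n$ and $m$, of the least size of an inversion-free program for $\theta$ is $\Omega(n^{3}/\log^{18}n)$ and $O(n^{3}\log^{7}n)$.
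\end{corollary}
\begin{proof}
One of these networks contains a de Bruijn digraph with more than $n/2$ vertices. It remains to apply Theorems~\ref{T-sparse} and~\ref{T-upper}.
\end{proof}

If $m=O(n)$ and $\bm{B}$ has no finite entries, Lemma~\ref{L-Karp} improves the upper bound to $O(n^{3})$. Thus, in the worst case over such networks, the classical trace formula \eqref{E-lambda} is optimal among inversion-free programs up to a polylogarithmic factor, and one inversion saves a factor of $n^{1-o(1)}$.

\section{Application to project scheduling}
\label{S-A}

\subsection{Representation and cost of the scheduling problem}

In the model of \cite{Krivulin2017}, a project has $n$ activities with start times $\bm{x}$ and finish times $\bm{A}\bm{x}$. The matrix $\bm{A}$ holds the start-finish lags and has a finite entry in each column. The matrix $\bm{B}$ holds the start-start lags, and $\bm{g}$ and $\bm{h}$ bound the start times. Activity $i$ must cover the time window $[q_{i},p_{i}]$, and is extended if it does not. The least possible maximum flow-time is the value of the problem
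\begin{equation}
\begin{aligned}
&\text{minimize}
&&(\bm{x}^{-}\oplus\bm{q}^{-})(\bm{A}\bm{x}\oplus\bm{p}),\\
&\text{subject to}
&&\bm{B}\bm{x}\leq\bm{x},\qquad\bm{g}\leq\bm{x}\leq\bm{h}.
\end{aligned}
\label{P-sched}
\end{equation}

\begin{theorem}
Lemma~\ref{L-Karp} and Theorems~\ref{T-dense}, \ref{T-sparse} and~\ref{T-upper} remain valid when $\theta$ is the minimum in problem \eqref{P-sched}.
\end{theorem}
\begin{proof}
As observed in \cite{Krivulin2017}, the problem is obtained from \eqref{P} by substituting $\bm{q}^{-}\bm{A}$ for $\bm{q}^{-}$ and $\bm{q}^{-}\bm{p}$ for $r$. This takes $O(n+m)$ inversion-free operations, so the upper bounds carry over.

For the data \eqref{E-data}, the new terms $\bm{q}^{-}\bm{A}\bm{x}$ and $\bm{q}^{-}\bm{p}$ tend to $2/3$ and $1/3$ as $\varepsilon\to0$, and stay below $\lambda$. Hence Lemma~\ref{L-local} holds for \eqref{P-sched}, and so do the lower bounds.
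\end{proof}

For instance, let $n=2^{d}$, and suppose that there are no start-start constraints and that the finish of activity $i$ depends only on its own start and on the starts of activities $2i$ and $2i+1$ modulo $n$. The project is described by $O(n)$ numbers. Its optimal flow-time is the ordinary difference of two inversion-free expressions of cost $O(n^{2})$, yet any single such expression for it costs $n^{3-o(1)}$ operations. The proof of Lemma~\ref{L-local} shows that this remains true if the expression only has to be correct in an arbitrarily small neighborhood of the data used there.

\subsection{Numerical example}

To illustrate the reduction on which the upper bounds rest, we take the project with three activities from \cite{Krivulin2017}. After the above substitution, its data form the matrices
$$
\widehat{\bm{A}}=
\begin{pmatrix}
4&0&-\infty&4\\
2&3&1&4\\
1&1&3&5\\
1&1&2&4
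\end{pmatrix},
\qquad
\widehat{\bm{B}}=
\begin{pmatrix}
-\infty&-1&1&0\\
0&-\infty&2&0\\
-1&-\infty&-\infty&1\\
-2&-3&-3&0
\end{pmatrix}.
$$
We find that $\widehat{\bm{B}}^{\ast}=\bm{z}\bm{z}^{-}$, where $\bm{z}=(2,3,1,0)^{T}$, and that $\widehat{\bm{A}}\bm{z}=(6,6,5,4)^{T}$. Lemma~\ref{L-border} then gives
$$
\theta=\lambda(\widehat{\bm{A}}\bm{z}\bm{z}^{-})=\bm{z}^{-}\widehat{\bm{A}}\bm{z}=4,
$$
which agrees with the value calculated there from the matrices $\bm{S}_{k}$ and $\bm{T}_{k}$.

\end{document}
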